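# A Pass Is Worth Its Memory: Optimal Multi-Pass Algorithms for Estimating Entropy from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm with $m$ bits of memory makes $P$ passes over an i.i.d. sample from an unknown distribution on $k$ symbols, and must estimate the Shannon entropy to within $\epsilon$. We show that, once the memory holds a constant number of words, the optimal sample size is
$$\Theta\left(\frac{k}{Pm\,\epsilon^2}+\frac{k}{\epsilon\log\min(Pm,k)}+\frac{\log^2k}{\epsilon^2}\right).$$
The constants are absolute and the number of passes is unrestricted. To our knowledge, the answer was previously known only for one pass. We also determine the multi-pass sample complexity of estimating the collision probability, up to a factor of $\log k$. Both lower bounds rest on a direct-sum inequality (Lemma 11) for Fisher information, which remains valid when the memory depends on samples that lie ahead in the stream.

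## 1 Introduction

We study how much a memory-limited learner gains by reading its data more than once. Samples $X_1,\dots,X_N$ are drawn independently from an unknown distribution $p$ on $[k]$. The algorithm reads them in this order, $P$ times, and keeps an $m$-bit state. Each new state is a randomized function of the old state, the current sample, its position and the pass number. From the final state, the algorithm must estimate
$$H(p)=\sum_xp_x\log(1/p_x)$$
to within $\epsilon$, with probability at least $2/3$. We charge for the state, and not for computing its transitions. Logarithms are natural unless a base is shown.

With unlimited memory, the sample complexity is $\Theta(\frac{k}{\epsilon\log k}+\frac{\log^2k}{\epsilon^2})$ [15, 21, 22]. Acharya, Bhadane, Indyk and Sun [1] asked for the tradeoff between samples and space, and a recent preprint [19] determines it for one pass. A one-pass lower bound, however, says nothing about a data set that is stored on disk and can be scanned again. When data is expensive and scans are cheap, one wants to know how far further scans can replace further samples.

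Later passes have an ability that the first lacks. They can choose what to record about an early sample using information about later ones. A tight lower bound must account for every such use of hindsight.

### 1.1 Our Approaches and Results

Throughout, we assume $k\ge2$, $0<\epsilon\le\epsilon_0$ and $m\ge C_0\log(k/\epsilon)$, for suitable absolute constants $\epsilon_0,C_0$. We write
$$s=Pm,\qquad R(k,\epsilon,s)=\frac{k}{s\epsilon^2}+\frac{k}{\epsilon\log\min(s,k)}+\frac{\log^2k}{\epsilon^2}.$$
An informal example explains the first term.

**Example 1.** Suppose every probability is of order $1/k$. During a window of $k$ samples, an algorithm can follow about $m$ symbols and obtain one noisy reading of each. Following different symbols in different passes gives about $sN/k$ readings overall. Averaging to accuracy $\epsilon$ takes $1/\epsilon^2$ readings, which suggests $N\approx k/(s\epsilon^2)$.

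This strategy never lets one pass guide another. We show that a careful version of it is nevertheless optimal.

#### 1.1.1 Algorithmic Construction

We express entropy through the times at which symbols first appear, and split this expression into dyadic time scales. One unbiased sketch (Algorithm 1) handles every scale. Scales too long to observe are reached by polynomial approximation. The passes run independent copies of the sketch on the same data.

**Theorem 1.** *Algorithm 2 estimates $H(p)$ to within $\epsilon$ with probability at least $2/3$, using $P$ passes, $m$ bits and $O(R(k,\epsilon,s))$ samples.*

#### 1.1.2 Lower Bounds and Discussion

Our main result is the converse.

**Theorem 2.** *Every $P$-pass, $m$-bit algorithm that estimates $H(p)$ to within $\epsilon$ with probability at least $2/3$, for all $p$ on $[k]$, uses $\Omega(R(k,\epsilon,s))$ samples. This holds even with free access to an unlimited random string.*

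For fixed $\epsilon$, polylogarithmic memory and polylogarithmically many passes therefore give sample complexity $\Theta(k/\log\log k)$. Reaching the unconstrained rate $k/\log k$ requires $Pm=k^{\Omega(1)}$.

To see the difficulty, consider the usual plan for a one-pass lower bound.

1. An $m$-bit state carries substantial information about only $O(m)$ symbols.
2. Given $p$, the next sample is independent of the state, so it rarely hits one of those symbols.
3. Each step therefore adds little information, and we sum over the steps.

Step 2 fails from the second pass onward. One can guess the states at the ends of the passes and simulate all passes together, but this conditions on an event of probability about $2^{-s}$. Such conditioning can move a statistic of variance $s$ by order $s$, whereas Theorem 2 needs order $\sqrt s$.

**Our approach:** We bound from below the variance that the algorithm leaves *unexplained*. Take a sum of bounded per-symbol statistics and remove its linear part. This sum may have variance of order $k$. We construct a martingale showing that all but $O(s)$ of that variance remains after the computation. The martingale is built by revealing the symbols' past counts one symbol at a time, so that its errors are controlled by the chain rule for mutual information. We then express the scores of our hard instances through such sums and one two-party term.

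The same inequality applies to the collision entropy $H_2(p)=-\log\sum_xp_x^2$. Estimating it additively is equivalent to estimating the collision probability multiplicatively, the problem of Crouch, McGregor, Valiant and Woodruff [7].

**Theorem 3.** *With $P$ passes and $m$ bits, estimating $H_2(p)$ to within $\epsilon$ with probability $2/3$ requires $\Omega((k/s+\sqrt k)/\epsilon^2)$ samples, and $O((k\log k/s+\sqrt k)/\epsilon^2)$ samples suffice.*

We do not close the factor of $\log k$ in Theorem 3. Table 1 compares the memory-dependent parts of the lower bounds.

| | Implied by [17] | This paper |
|---|---|---|
| Shannon entropy | $\tilde\Omega\big(\frac{k}{s\epsilon}\big)$ | $\Omega\big(\frac{k}{s\epsilon^2}+\frac{k}{\epsilon\log\min(s,k)}\big)$ |
| Collision entropy | $\tilde\Omega\big(\frac{k}{s\epsilon}\big)$ | $\Omega\big(\frac{k}{s\epsilon^2}\big)$ |

*Table 1: Multi-pass sample complexity lower bounds.*

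### 1.2 Related Work

With one pass and constantly many words, Acharya et al. [1] used $k\epsilon^{-3}\operatorname{polylog}(1/\epsilon)$ samples. Aliakbarpour, McGregor, Nelson and Waingarten [2] improved this to $k\epsilon^{-2}\operatorname{polylog}(1/\epsilon)$. The closest work is [19], which gives matching one-pass bounds for $m\ge C_0\log(k/\epsilon)$. We claim no novelty for the case $P=1$ of Theorems 1 and 2.

For testing uniformity at distance $\alpha$, Diakonikolas, Gouleakis, Kane and Rao [8] proved one-pass lower bounds. Li and Lyu [17] obtained $PmN=\tilde\Omega(k/\alpha^2)$ for multiple passes. Their instances differ in entropy by $\Theta(\alpha^2)$, which gives the earlier bounds in Table 1. Multi-pass bounds on stochastic streams are also known for the needle and coin problems [4, 18].

For worst-case streams, multi-pass space bounds for the empirical entropy follow from the Gap-Hamming problem [6, 10]. Those reductions choose the order of the stream, and they do not give a tradeoff with the sample size.

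Our proofs use several existing ideas. Lemma 12 is a local form of the interactive correlation bound of Hadar, Liu, Polyanskiy and Shayevitz [14]. We also use their device of removing a baseline correlation by revealing common randomness. Our splitting of information across blocks is a Fisher-information counterpart of the Hellinger decompositions of Braverman et al. [3] and of Lee and Valiant [16]. Polynomial approximation and moment matching for entropy come from [15, 21, 22].

## 2 The First-Arrival Sketch

Consider a window of $t$ samples, and let $\tau_x$ be the position at which $x$ first appears. Given weights $c:[t]\to[-B,B]$, we wish to estimate the expectation of
$$Y=\sum_{x\text{ seen}}c(\tau_x).$$
We use a variant of adaptive distinct sampling [11, 12]. Whenever the sketch overflows, a *fresh* random bit selects the half to keep. This makes it exactly unbiased for every fixed hash function.

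Set
$$b=\min(t,k),\qquad q=\Big\lfloor\frac{m}{2\log_2(6k/b)}\Big\rfloor\ge4,\qquad q'=\frac{qk}{b}.$$
Embed $[k]$ in the field with $2^L$ elements, where $L=\lceil\log_2k\rceil$. Given a hash function into this field, the *cell* of a binary string $v$ consists of the symbols whose hash begins with $v$. Call $v$ *crowded* if its cell has more than $q'$ symbols, or more than $q$ symbols seen so far.

> **Algorithm 1: First-arrival sketch**
>
> **Given:** a window of $t$ samples and weights $c$.
>
> 1. Choose as hash function a uniformly random nonconstant polynomial of degree at most 4. Let $v$ be the empty string.
> 2. Whenever $v$ is crowded, including before the first sample, append a fresh random bit to $v$. Forget the symbols that leave the cell.
> 3. When a symbol $x$ of the current cell first appears, at position $i$, store it with a random mark $c_x\in\{\pm B\}$ of mean $c(i)$.
> 4. **Return** $2^{|v|}$ times the sum of the stored marks.

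**Lemma 4.** *Algorithm 1 uses $m/2+O(\log k)$ bits. The average of $P$ independent runs on the same window has expectation $\mathbb EY$ and variance*
$$O\Big(B^2\Big(b+\frac{b^2\log(6k/b)}{s}\Big)\Big).$$

*Proof.* A cell at depth $L$ has at most four symbols, so it is never crowded. An uncrowded cell has at most $(2eq'/q)^q\le2^{m/2}$ possible marked subsets. The hash and $v$ take $O(\log k)$ bits.

Imagine drawing a mark for every seen symbol, and let $c[v]$ be the sum of marks in the cell of $v$. Fix the data, marks and hash, and judge crowding at the end of the window. The algorithm stops at the first uncrowded prefix of a uniformly random string. Along that string, $2^{|v|}c[v]$ is a martingale. The output thus has mean $\sum_xc_x$ and variance
$$\sum_{v\text{ crowded},\ |v|<L}2^{|v|}\big(c[v0]-c[v1]\big)^2.\tag{1}$$

We average (1) over all polynomials of degree at most 4, whose values are 5-wise independent. Excluding the constant polynomials costs at most a factor $16/15$. If crowding is ignored, the squares at depth $i$ have total expectation $\sum_xc_x^2\le B^2b$.

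For deeper levels, let $z=b/(q2^i)=k/(q'2^i)$ and suppose $z\le1$. Consider either crowding rule, with threshold $Q\in\{q,q'\}$ and count $n_v$. Its indicator is at most $3n_v(n_v-1)(n_v-2)/Q^3$. Insert this bound and expand the square. Each term involves at most five symbols, so terms containing $c_xc_{x'}$ with $x\ne x'$ vanish when we average the next hash bit. The remaining terms total at most
$$B^2b\cdot\frac{3\big((Qz)^3+3(Qz)^2\big)}{Q^3}=O(B^2bz^2).$$
Multiplying by $2^i$ and summing over depths bounds the expectation of (1) by $O(B^2b^2/q)$. Averaging $P$ runs divides this by $P$.

The random marks add variance at most $B^2b$. Finally, replacing one sample by a blank changes $Y$ only if that sample is a first arrival, and then by at most $2B$. The Efron–Stein inequality gives $\operatorname{Var}Y\le4B^2b$. ∎

## 3 The Main Algorithm

Let $U_i=\sum_xp_x(1-p_x)^i$ be the probability that sample $i+1$ is a first arrival. Expanding the logarithm gives the known identity [23]
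$$H(p)=\sum_{i\ge1}U_i/i.$$
We estimate the terms $i<n$ in dyadic groups, allocating samples as in multilevel Monte Carlo [13]. For the tail we need the following form of Jackson's theorem.

**Fact 5** ([9], Theorems 2.1.1 and 7.2.1). *Let $f$ be continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, and let $d\ge4$. Some polynomial of degree at most $d$ is uniformly within $O\big(d^{-2}\sup_zz(1-z)|f''(z)|\big)$ of $f$.*

**Lemma 6.** *Let $n=dw$ for integers $d\ge4$ and $w\ge1$. There is a polynomial $A(z)=\sum_{r=0}^da_rz^r$ with $\sum_r|a_r|=O(6^d/n)$ such that, for all $y\in[0,1]$,*
$$\Big|A\big((1-y)^w\big)-\sum_{i\ge n}\frac{y(1-y)^i}{i}\Big|=O\Big(\frac1{nd}\Big).$$

*Proof.* With $z=(1-y)^w$, summation by parts turns the series into
$$G(z)=\frac{z^d}{n}-\sum_{i>n}\frac{z^{i/w}}{i(i-1)},\qquad 0\le G\le\frac1n.$$
Differentiating termwise,
$$z(1-z)|G''(z)|\le\frac dn+\frac{1-z}{w^2(1-z^{1/w})}\le\frac{2d}{n}.$$
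Fact 5 supplies $A$, and $|A|=O(1/n)$ on $[0,1]$. Its coefficients in the shifted Chebyshev basis $T_r(2z-1)$ are therefore $O(1/n)$. The monomial coefficients of $T_r(2z-1)$ have absolute sum $T_r(3)\le6^r$. ∎

Put $s'=\min(s,k)$, and let $C$ be a large constant. Let $d$ be the largest power of two not exceeding $\max(4,\frac15\log s')$. Let $w\ge1$ be the least power of two for which $n=dw\ge Ck/(\epsilon d)$. For $t=1,2,4,\dots,n/2$, define
$$W_t=\begin{cases}1+\frac ts\log\frac{6k}{t},&t\le k,\\ \frac kt\big(1+\frac ks\big),&t>k,\end{cases}\qquad W=\sum_t\sqrt{W_t}=O\big(\log k+\sqrt{k/s}\big).$$

> **Algorithm 2: Multi-pass entropy estimate**
>
> All windows are disjoint. Every pass uses the same windows, with fresh randomness.
>
> 1. For each $t$, run Algorithm 1 on $\lceil CW\sqrt{W_t}/(t\epsilon^2)\rceil$ windows of length $2t$, and average the results. Use $c(i+1)=1/i$ for $t\le i<2t$, and $c=0$ elsewhere.
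> 2. Run Algorithm 1 on one window of length $n$ with $c(i)=-\sum_{r\ge i/w}a_r$. Add $kA(1)$ to the result.
> 3. **Return** the sum of the estimates from Steps 1 and 2, averaged over the passes.

**Theorem 1 (restated).** *Algorithm 2 estimates $H(p)$ to within $\epsilon$ with probability at least $2/3$, using $P$ passes, $m$ bits and $O(R(k,\epsilon,s))$ samples.*

*Proof.* We may assume $P\le\lceil k/m\rceil$, since further passes change $R$ by only a constant factor.

At scale $t$, one window gives an unbiased estimate of $\sum_{t\le i<2t}U_i/i$. By Lemma 4 with $B=1/t$, its variance after averaging the passes is $O(W_t/t)$. Step 1 thus has total variance $O(\epsilon^2/C)$ and uses $O(W^2/\epsilon^2+n)$ samples.

Since $(1-p_x)^{rw}=1-\Pr(\tau_x\le rw)$, Step 2 has expectation $\sum_xA((1-p_x)^w)$. By Lemma 6, this is within $O(k/(nd))=O(\epsilon/C)$ of $\sum_{i\ge n}U_i/i$. By Lemma 4, its variance is
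$$O\Big(\frac{36^dk^2}{n^2s'}\Big)=O\Big(\frac{k^2}{n^2d^2}\Big)=O(\epsilon^2/C^2).$$
For large $C$, Chebyshev's inequality gives error at most $3\epsilon/4$ with probability $2/3$. As $n=O(k/(\epsilon d)+d)$ and $d=\Theta(\log s')$, the total sample size is $N=O(R)$.

Between windows we retain a single running sum. Each increment has magnitude $\operatorname{poly}(k/\epsilon)$, and we round it to a multiple of $\epsilon/(10PN)$. This adds error below $\epsilon/4$ and takes $O(\log(k/\epsilon))$ bits, which fit in memory for large $C_0$. ∎

## 4 Characterizing Multi-Pass Algorithms

This section isolates the one property of multi-pass algorithms that the lower bounds use: a claimed outcome can be checked in a single pass.

In a *Poisson stream*, each symbol $a$ of a finite alphabet arrives according to an independent Poisson process $N_a(t)$ of rate $\theta_a$. Time runs over $[0,1]$ unless stated otherwise, and we discard symbols of rate zero. The successive symbols are i.i.d. with probabilities proportional to the rates. We run an $N$-sample algorithm on the first $N$ arrivals, ending each pass early if there are fewer.

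**Definition 7.** A finitely valued random variable $Z$ is a *$\sigma$-summary* of a stream if each value $z$ has its own deterministic finite automaton, reading the symbols in order, such that:

1. the automata have disjoint state sets, with at most $e^\sigma$ states in total;
2. for some function $g$ on states, $\Pr(Z=z\mid\text{stream})$ equals $g$ of the final state of automaton $z$.

We write $S_t$ for the state of automaton $Z$ at time $t$. It determines $Z$ and has entropy at most $\sigma$.

**Lemma 8.** *For a deterministic $P$-pass, $m$-bit, $N$-sample algorithm, the list $Z$ of end-of-pass states is a $\sigma$-summary with $\sigma=2s+\log(N+1)$, and $g$ takes values in $\{0,1\}$.*

*Proof.* Let $z_0$ be the initial state. The automaton for $z=(z_1,\dots,z_P)$ counts samples up to $N$ and runs all passes in parallel, starting pass $i$ from $z_{i-1}$. It accepts if pass $i$ ends in $z_i$ for every $i$. By induction on $i$, only the true list is accepted. There are at most $2^{2s}(N+1)$ states in all. ∎

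We next describe how the stream looks to an observer who is told $Z$ in advance. Let $\mathcal F_t$ be generated by the arrivals up to time $t$, and $\mathcal G_t$ by $\mathcal F_t$ and $Z$. Let $h(t,y)$ be the expected final value of $g$ when an automaton starts from state $y$ at time $t$. Write $ya$ for the successor of $y$ on symbol $a$, and set
$$r_a(t)=\frac{h(t,S_{t-}a)}{h(t,S_{t-})},\qquad\rho(r)=\min\big((r-1)^2,|r-1|\big),\qquad\psi(r)=r\log r-r+1.$$
Elementary calculus gives $\rho\le4\psi$ on $[0,\infty)$.

**Lemma 9.** *For every $\sigma$-summary:*

1. *Given $\mathcal G_t$, the law of the later arrivals depends only on $S_t$. In the filtration $\mathcal G$, the process $N_a$ has intensity $\theta_ar_a(t)$.*
2. *$\mathbb E[r_a(t)\mid\mathcal F_t]=1$ for each $t<1$.*
3. *$\sum_a\theta_a\int_0^1\mathbb E\rho(r_a(t))\,dt\le4\sigma$.*

*Proof.* By Bayes' rule, the later arrivals have conditional density $g(S_1)/h(t,S_t)$ with respect to their Poisson law. This is a Doob transform, which gives part 1.

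If $y_z$ is the current state of automaton $z$, then $\Pr(Z=z\mid\mathcal F_t)=h(t,y_z)$. For $t<1$, we have $h(t,y)=0$ exactly when no state with $g>0$ is reachable from $y$. In that case $h(t,ya)=0$ too. Hence $\mathbb E[r_a\mid\mathcal F_t]=\sum_zh(t,y_za)$. This is the total probability of all values of $Z$ after the history extended by $a$, so it equals 1.

The process $\log h(t,S_t)$ jumps by $\log r_a$ when $a$ arrives. By the backward equation, its derivative between arrivals is $-\sum_a\theta_a(r_a-1)$. Taking expectations,
$$\sum_a\theta_a\int_0^1\mathbb E\psi(r_a)\,dt=\mathbb E\log\frac{h(1,S_1)}{h(0,S_0)}=I(Z;\text{stream})\le\sigma.$$
All terms are integrable, because each nonzero $h(t,y)$ is at least a constant times a power of $1-t$. ∎

## 5 Multi-Pass Lower Bounds

**Theorem 2 (restated).** *Estimating $H(p)$ to within $\epsilon$ with probability $2/3$, using $P$ passes and $m$ bits, requires $\Omega(R(k,\epsilon,s))$ samples, even with a free random string.*

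We may assume $N\le(k/\epsilon)^2$, since otherwise there is nothing to prove. Lemma 8 then holds with $\sigma=O(s)$.

Call two priors on Poisson streams *separated* if two conditions hold:

- The expected number of arrivals is at least $100N$ for every choice of rates.
- The priors place the estimand, each with probability at least $0.98$, in two sets more than $2\epsilon$ apart.

The first condition makes the chance of fewer than $N$ arrivals less than $0.02$. A correct algorithm therefore has output laws at total variation distance at least $1/4$ under separated priors. By convexity, this remains true for some fixing of its random string. It suffices to treat deterministic algorithms.

We bound the distance by a standard consequence of the Cauchy–Schwarz inequality.

**Fact 10.** *Consider a smooth family of experiments with parameter $\beta$ and score $L_\beta$. A finitely valued statistic $Z$ has Fisher information $J(\beta)=\mathbb E\big[(\mathbb E[L_\beta\mid Z])^2\big]$. Its laws at $\beta_0<\beta_1$ are within total variation distance $\frac12\int_{\beta_0}^{\beta_1}\sqrt{J(\beta)}\,d\beta$.*

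### 5.1 A Direct-Sum Inequality for Summaries

Take disjoint groups of symbols, numbered $1,\dots,K$, each with total rate at most $\Lambda$. Symbols outside the groups may have arbitrary rates. Let $C_j(t)$ be the vector of counts of group $j$ at time $t$. We write $\mathbf 1_a$ for a unit vector, $|c|$ for a total count, and $j(a)$ for the group containing $a$.

**Lemma 11.** *For each group, let $\phi_j$ be a function of its count vector with $|\phi_j|\le1$, and with $|\phi_j(c)|\le\Lambda$ whenever $|c|\le1$. For $a$ in group $j$, put $\ell_a=\mathbb E[\phi_j(C_j(1)+\mathbf 1_a)-\phi_j(C_j(1))]$. Put $\ell_a=0$ for other symbols, and define*
$$\Phi=\sum_j\big(\phi_j(C_j(1))-\mathbb E\phi_j(C_j(1))\big)-\sum_a\ell_a\big(N_a(1)-\theta_a\big).$$
*Then every $\sigma$-summary $Z$ satisfies $\mathbb E\big[(\mathbb E[\Phi\mid Z])^2\big]=O(\Lambda\sigma)$.*

The bound does not depend on the number of groups. Removing the linear part is necessary, since a single counter can track a linear statistic of all the groups.

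*Proof.* Abbreviate $\phi_j(C_j(1))$ to $\phi_j$. Inside time integrals, $S$, $C_j$ and $r_a$ denote values just before time $t$. The groups are independent, so at each time the chain rule gives
$$\sum_j\big[I(C_j;S)+I(C_j;C_{<j}\mid S)\big]=\sum_jI(C_j;S,C_{<j})\le\sigma.\tag{2}$$
Let $\delta_j(t)=\mathbb E[\phi_j\mid\mathcal G_t]-\mathbb E[\phi_j\mid\mathcal F_t]$. Given $\mathcal F_t$, the future counts of the groups are independent, and $Z$ carries at most $\sigma$ nats about them. Pinsker's inequality yields
$$\sum_j\mathbb E\delta_j(t)^2\le2\sigma.\tag{3}$$

**Step 1: Martingale representations.** For $\mathcal G$-predictable arrays $f=(f_a(t))$, define
$$\langle f,f'\rangle=\sum_a\theta_a\int_0^1\mathbb E[r_af_af'_a]\,dt,\qquad M(f)=\sum_a\int_0^1f_a\,(dN_a-\theta_ar_a\,dt).$$
We use the isometry and the martingale representation theorem for point processes [5, Chapter III]. The first says that $\mathbb E[M(f)M(f')]=\langle f,f'\rangle$. The second says that every square-integrable function $X$ of the stream can be written as
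$$X=\mathbb E[X\mid Z]+M(\nabla X),$$
where $(\nabla X)_a(t)$ is the jump of $\mathbb E[X\mid\mathcal G_t]$ if $a$ arrives at time $t$.

By Lemma 9(1), $(\nabla\phi_j)_a(t)$ is a function of $(S,C_j)$. For the linear statistic $L=\sum_a\ell_aN_a(1)$, the jump $(\nabla L)_a(t)$ is a function of $S$ alone.

Let $v_a(t)$ be the corresponding jump of $\mathbb E[\phi_{j(a)}\mid\mathcal F_t]$, with $v_a=0$ outside the groups. It is a function of $C_{j(a)}$, with $|v_a|\le2$ and $\mathbb Ev_a=\ell_a$. Put $u_a=v_a-\ell_a$. Then
$$\Phi=\sum_a\int_0^1u_a\,(dN_a-\theta_a\,dt),$$
so Lemma 9(2) gives $\mathbb E\Phi^2=\|u\|^2$.

Write $u^j,v^j$ for the restrictions of $u,v$ to the symbols of group $j$, and define $e^j=\nabla\phi_j-v^j$. The array $e^j$ may be nonzero on every symbol. We have
$$\nabla\Phi=u+\sum_je^j+(\ell-\nabla L).$$

We test $\nabla\Phi$ against the array
$$w_a=\mathbb 1\{r_a\le2\}\,\big(v_a-\mathbb E[v_a\mid S,C_{<j(a)}]\big),$$
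with $w_a=0$ outside the groups. Since $\mathbb E[w_a\mid S]=0$, this array is orthogonal to $\ell-\nabla L$. The inequality $\|\nabla\Phi\|^2\ge2\langle\nabla\Phi,w\rangle-\|w\|^2$ now gives
$$\mathbb E\big[(\mathbb E[\Phi\mid Z])^2\big]=\|u\|^2-\|\nabla\Phi\|^2\le\|u-w\|^2-2\sum_j\langle e^j,w\rangle.\tag{4}$$
The remaining steps bound the right side by $O(\Lambda\sigma)$.

**Step 2: Predicting repeated arrivals.** Let $\chi_j(t)$ indicate that group $j$ has already had an arrival, and put $\omega_j=\max(\chi_j,\min(1,\Lambda))$. If $\chi_j=0$, then $|v_a|\le4\Lambda$ for $a$ in group $j$. This uses the hypothesis on counts of size at most one, and the fact that a further arrival has probability at most $\Lambda$. Likewise $|\ell_a|\le4\Lambda$. Hence $|u_a|,|v_a|\le8\omega_j$ always. We claim that
$$\sum_j\sum_{a\in j}\theta_a\int_0^1\mathbb E[\omega_j\rho(r_a)]\,dt=O(\Lambda\sigma).\tag{5}$$

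For all $\xi,r\ge0$,
$$\xi\rho(r)\le(\xi-1)(r-1)+3\rho(r)+3\rho(\xi).$$
If $\xi,r\ge1$, this follows from $\rho(r)\le r-1$. Otherwise one of $|\xi-1|,|r-1|$ is at most 1, so their product is at most $\rho(\xi)+\rho(r)$. The inequality then follows from $\xi\rho(r)\le\rho(r)+|\xi-1||r-1|$.

Apply it with $\xi=\Pr(\chi_j=1\mid S)/\tau$, where $\tau=\Pr(\chi_j=1)\le\Lambda$. By Lemma 9(2),
$$\tau\,\mathbb E[(\xi-1)(r_a-1)]=\mathbb E[(\chi_j-\tau)(r_a-1)]=0.$$
Also $\tau\mathbb E\psi(\xi)\le I(\chi_j;S)\le I(C_j;S)$. Therefore
$$\mathbb E[\chi_j\rho(r_a)]=\tau\mathbb E[\xi\rho(r_a)]\le3\Lambda\mathbb E\rho(r_a)+12I(C_j;S).$$
Since $\omega_j\le\chi_j+\Lambda$, claim (5) follows from Lemma 9(3) and (2).

**Step 3: The errors $e^j$ are small.** Let $f$ be $u^j$ or $v^j$. Then
$$\langle\nabla\phi_j,f\rangle=\mathbb E[\phi_jM(f)],\qquad\langle v^j,f\rangle=\mathbb E\Big[\phi_j\sum_a\int_0^1f_a\,(dN_a-\theta_a\,dt)\Big].$$
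Subtract these, condition on $\mathcal G_t$, and use Lemma 9(2) to remove $\mathbb E[\phi_j\mid\mathcal F_t]$. This gives
$$\langle e^j,f\rangle=-\sum_{a\in j}\theta_a\int_0^1\mathbb E[\delta_jf_a(r_a-1)]\,dt.$$
As $|\delta_j|\le2$, we have $|\delta_j(r_a-1)|\le\delta_j^2+2\rho(r_a)$. By (3) and (5),
$$\sum_j\big(|\langle e^j,u^j\rangle|+|\langle e^j,v^j\rangle|\big)=O(\Lambda\sigma).\tag{6}$$
Moreover,
$$\|v^j+e^j\|^2=\mathbb E\operatorname{Var}(\phi_j\mid Z)\le\operatorname{Var}\phi_j=\|v^j\|^2.$$
Thus $\|e^j\|^2\le-2\langle e^j,v^j\rangle$, and
$$\sum_j\|e^j\|^2=O(\Lambda\sigma).\tag{7}$$

**Step 4: The test array is close to $u$.** Let $a$ belong to group $j$. Where $r_a\le2$, we have $u_a-w_a=\mathbb E[v_a\mid S,C_{<j}]-\mathbb Ev_a$. By Pinsker's inequality, the latter quantity has mean square at most $8I(C_j;S,C_{<j})$. Where $r_a>2$, we have $r_a(u_a-w_a)^2\le128\,\omega_j\rho(r_a)$. By (2) and (5),
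$$\|u-w\|^2=O(\Lambda\sigma).\tag{8}$$

**Step 5: Interactions between groups.** Recall that $r_ae^j_a$ is a function of $(S,C_j)$. In $\langle e^j,w\rangle$, symbols with $j(a)>j$ therefore contribute zero. For symbols with $j(a)<j$, we may replace $w_a$ by $\mu^j_a=\mathbb E[w_a\mid S,C_j]$. Set $\mu^j_a=0$ for all other symbols, and let $w^j$ be the restriction of $w$ to group $j$. Then
$$\langle e^j,w\rangle=\langle e^j,u^j\rangle+\langle e^j,w^j-u^j\rangle+\langle e^j,\mu^j\rangle.\tag{9}$$

Condition on $S$ and fix real numbers $y_a$. The sums $\sum_{a\in i}\theta_ay_aw_a$, for $i<j$, are martingale differences as $C_1,C_2,\dots$ are revealed. They are bounded by $4(\Lambda\sum_{a\in i}\theta_ay_a^2)^{1/2}$. Hoeffding's lemma gives
$$\log\mathbb E\Big[\exp\Big(\sum_{j(a)<j}\theta_ay_aw_a\Big)\,\Big|\,S\Big]\le8\Lambda\sum_{j(a)<j}\theta_ay_a^2.$$
For each value of $C_j$, apply the variational formula for relative entropy to the laws of $C_{<j}$ given $(S,C_j)$ and given $S$, taking $y_a=\mu_a^j/(16\Lambda)$. Averaging yields
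$$\sum_a\theta_a\mathbb E(\mu_a^j)^2\le32\Lambda\,I(C_j;C_{<j}\mid S).$$
Since $\mu_a^j=0$ where $r_a>2$, inequality (2) gives $\sum_j\|\mu^j\|^2\le64\Lambda\sigma$.

Now sum (9) over $j$. By (6), (7), (8) and the Cauchy–Schwarz inequality, each of its three terms contributes $O(\Lambda\sigma)$ in absolute value. Substituting this and (8) into (4) proves the lemma. ∎

### 5.2 Reduction to a Single Block

Our first hard instance is Paninski's [20]. Draw $x$ uniformly from $\{\pm1\}^K$, and give the symbol $(j,y)\in[K]\times\{\pm1\}$ the rate $(1+\alpha x_jy)/2$. Group $j$ can be viewed as a coin, flipped at rate 1, with an unknown preferred side.

The score for $\alpha$ is linear in the counts, so Lemma 11 does not apply to it directly. We compare it with the part of the score that comes from coins flipped exactly once. That part is controlled by a two-party inequality in the spirit of [14].

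**Lemma 12.** *Let $U,V$ be independent and uniform on $\{\pm1\}^n$. Suppose they remain independent given a variable $Z$ of entropy at most $\sigma$. Then $\mathbb E\big[(\mathbb E[U\cdot V\mid U,Z])^2\big]\le20\sigma$.*

*Proof.* Reveal the two vectors in opposite orders, setting
$$\tilde U_j=U_j-\mathbb E[U_j\mid Z,U_{<j}],\qquad\tilde V_j=V_j-\mathbb E[V_j\mid Z,V_{>j}].$$
Let $D_j=U_jV_j-\tilde U_j\tilde V_j$. Since $\mathbb E[\tilde U_j\tilde V_j\mid U,Z]=0$, it suffices to bound $\mathbb E(\sum_jD_j)^2$.

The $D_j$ are orthogonal. Indeed, for $i\ne j$ we have $\mathbb E[U_iV_iU_jV_j]=0$, and the other three products factor given $Z$. Each has a zero factor: $\mathbb E[\tilde U_i\tilde U_j\mid Z]=0$ always, $\mathbb E[U_i\tilde U_j\mid Z]=0$ for $i<j$, and $\mathbb E[V_i\tilde V_j\mid Z]=0$ for $i>j$.

Finally, $D_j^2\le2(U_j-\tilde U_j)^2+8(V_j-\tilde V_j)^2$. By Pinsker's inequality and the chain rule, each of these two families of squares has total expectation at most $2\sigma$. ∎

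**Proposition 13.** *Run the instance above on $[0,T]$, for an integer $T$ and $\alpha\in[\frac14,\frac12]$. The end-of-pass states of a deterministic algorithm have Fisher information $O(T\sigma)$ about $\alpha$, where $\sigma$ is as in Lemma 8.*

*Proof.* Split the stream into $T$ blocks of unit length. Reveal $x$ and $\Pi=(S_0,S_1,\dots,S_T)$, which can only increase the information. The score is $\sum_iL_i$, where $L_i$ sums the quantity
$$\zeta(j,y)=\frac{x_jy}{1+\alpha x_jy}$$
over the arrivals in block $i$. Given $x$, the $L_i$ are independent and centered.

Fixing $\Pi$ imposes a separate condition on each block, namely that block $i$ moves the automaton from $S_{i-1}$ to $S_i$. So the blocks remain independent given $(x,\Pi)$. For $i\ne i'$ this implies
$$\mathbb E\big[\mathbb E[L_i\mid x,\Pi]\,\mathbb E[L_{i'}\mid x,\Pi]\big]=\mathbb E[L_iL_{i'}]=0.$$
With $Z_i=(S_{i-1},S_i)$, the information in $(x,\Pi)$ is therefore
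$$\sum_i\mathbb E\big[(\mathbb E[L_i\mid x,Z_i])^2\big].$$
We show that each term is $O(\sigma)$.

Integrating out the other blocks gives, for some function $\gamma_x$,
$$\Pr\big(Z_i=(z,z')\mid x,\text{block }i\big)=\gamma_x(z,z')\cdot\mathbb 1\{\text{block }i\text{ moves }z\text{ to }z'\}.\tag{10}$$
Thus, given $x$, the variable $Z_i$ is a $3\sigma$-summary of block $i$.

Let $F$ be the sum of $\zeta$ over the coins flipped exactly once in this block. Apply Lemma 11 with $\Lambda=1$, taking $\phi_j$ to be half the contribution of coin $j$ to $F$. Here $\mathbb E\phi_j=0$ and $\ell_a=\zeta(a)/(2e)$, so $\Phi=(F-L_i/e)/2$. It remains to show that $\mathbb E[(\mathbb E[F\mid x,Z_i])^2]=O(\sigma)$.

Generate each flip of coin $j$ by copying $x_j$ with probability $\alpha$, and otherwise drawing a fair sign. Let $A$ be the set of coins that are flipped exactly once in the block and whose flip was not copied. Let $y_A$ be their outcomes. Given $x$ and an outcome $y$ of coin $j$, that flip was not copied with probability $(1-\alpha)/(1+\alpha x_jy)$. Hence
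$$F=\frac1{1-\alpha}\,\mathbb E[x_A\cdot y_A\mid x,\text{stream}].$$
Now reveal the times, coin indices and copying decisions of the block, together with the signs $x_j$ and outcomes of all coins outside $A$. Given this information, $x_A$ and $y_A$ are independent and uniform. By (10), they remain independent given $Z_i$. Lemma 12 and Jensen's inequality finish the proof. ∎

### 5.3 Mixtures with a Common Mean

Our other hard instances draw each group's rate vector independently from $\pi_\beta=(1-\beta)\pi_0+\beta\pi_1$. Here $\pi_0,\pi_1$ are finitely supported on vectors of total rate at most $\Lambda$. Any further symbols have fixed rates. Let $Q_\beta$ be the resulting law of one group's final counts.

**Proposition 14.** *Suppose $\pi_0$ and $\pi_1$ have the same mean, and $|Q_1-Q_0|\le\eta Q_\beta$ pointwise. If $\Lambda<1$, suppose also that $Q_0(c)=Q_1(c)$ for $|c|\le1$. Then the end-of-pass states of a deterministic algorithm have Fisher information about $\beta$ at most*
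$$\eta^2\min\big(K,\ O(e^{4\Lambda}\Lambda\sigma)\big).$$

*Proof.* Put $f=(Q_1-Q_0)/Q_\beta$, with $0/0=0$. The score of the stream is $\sum_jf(C_j(1))$, whose variance is at most $K\eta^2$.

To apply Lemma 11 we must condition on the rates. We first modify $f$ so that it has no constant or linear part under any rate vector $\theta$. Let $C$ be a vector of independent Poisson counts with means $\theta$. Define $\phi_\theta=f+\kappa_\theta$, where
$$\kappa_\theta(\mathbf 1_a)=-e^{|\theta|}\,\mathbb E_\theta f(C+\mathbf 1_a),\qquad\kappa_\theta(0)=-e^{|\theta|}\,\mathbb E_\theta[f(C)(1-|C|)],$$
and $\kappa_\theta=0$ elsewhere. These values satisfy
$$\Pr\nolimits_\theta(C=\mathbf 1_a)\,\kappa_\theta(\mathbf 1_a)=-\mathbb E_\theta[f(C)C_a],\qquad\Pr\nolimits_\theta(C=0)\,\kappa_\theta(0)=-\mathbb E_\theta[f(C)(1-|C|)].\tag{11}$$
It follows that $\mathbb E_\theta\phi_\theta=0$ and $\mathbb E_\theta[\phi_\theta C_a]=0$. Hence $\ell_a=0$ for every symbol of positive rate.

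Averaged over $\pi_\beta$, both right sides of (11) vanish, because $Q_0$ and $Q_1$ have equal mass and equal means. Thus $\mathbb E[\kappa_\theta(C)\mid C]=0$. If $\theta^j$ is the rate vector of group $j$, the score is therefore the conditional expectation, given the stream, of
$$\Phi=\sum_j\phi_{\theta^j}(C_j(1)).$$

With $B=2\eta e^{2\Lambda}$, we have $|\phi_\theta|\le B$. If $\Lambda<1$, then $f$ vanishes for $|c|\le1$, which gives $|\kappa_\theta|\le\eta e^\Lambda\Lambda$. In either case $\phi_\theta/B$ satisfies the hypotheses of Lemma 11. Apply that lemma given the rates, followed by Jensen's inequality. ∎

For entropy we use moment-matching priors of the kind in [22], with an extra common atom that makes the likelihood ratio uniformly close to one. They are constructed in Appendix A.

**Lemma 15.** *For each integer $d\ge32$, there are finitely supported priors $\pi_0,\pi_1$ on $\{0\}\cup[\frac1{32d},\frac d{16}]$ such that:*

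1. *both have mean $\mu=\frac1{32d}$;*
2. *their expectations of $\theta\log\theta$ differ by at least $\mu/32$;*
3. *$|Q_1-Q_0|\le8d^2e^{d/8}2^{-d}\,Q_\beta$ for all $\beta\in[0,1]$.*

*Proof of Theorem 2.* We establish the three terms of $R$ in turn.

**The third term** needs no memory restriction. Give one symbol probability $q\in[\frac23,\frac56]$ and spread the rest uniformly. Then $|dH/dq|\ge\log k$. Two values of $q$ at distance $3\epsilon/\log k$ have relative entropy $O(\epsilon^2/\log^2k)$ per sample, so $N=\Omega(\log^2k/\epsilon^2)$.

**The second term** is dominated by the third if $k$ is bounded or $\epsilon<1/k$, so assume neither holds. Let $d=\lceil\log_2\min(s,k)\rceil+C_1$, for a large constant $C_1$. Draw the rates of $K=k-1$ symbols independently from the mixture $\pi_\beta$ of the priors in Lemma 15. Give the last symbol the rate $D=K\mu/(400\epsilon)$.

By Proposition 14 with $\Lambda=d/16$, the Fisher information is
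$$O\big(d^5e^{d/2}4^{-d}\min(s,k)\big)=O\big(2^{-d}\min(s,k)\big).$$
For large $C_1$, Fact 10 puts the output laws at $\beta=0$ and $\beta=1$ within distance $1/10$.

Let $W=\sum_{j\le K}\theta_j$ and $V=\sum_{j\le K}\theta_j\log\theta_j$. The entropy of the normalized rates is
$$\log(D+W)-\frac{D\log D+V}{D+W}.\tag{12}$$
Under both priors, $\mathbb EW=K\mu\le D$. The values of (12) at the two means of $(W,V)$ thus differ by at least $K\mu/(64D)>6\epsilon$.

By Chebyshev's inequality, $(W,V)$ is within $O(d^2\sqrt k)$ of its mean with probability $0.98$. All realizations, and hence the segments joining them to the mean, satisfy $|V|\le W\log(32d)$. On these segments the gradient of (12) is $O(\log k/D)$. The entropy therefore fluctuates by
$$O\big(d^2\sqrt k\log k/D\big)=O\big(\epsilon\log^4k/\sqrt k\big)<\epsilon.$$
If $N\le D/100$, the priors are separated, a contradiction. Hence $N=\Omega(k/(\epsilon d))$.

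**The first term** comes from Section 5.2, with $K=\lfloor k/2\rfloor$ and $T=\lceil100N/K\rceil$. The entropy does not depend on $x$, and $|dH/d\alpha|\ge\frac14$ on $[\frac14,\frac12]$. The cases $\alpha=\frac14$ and $\alpha=\frac14+10\epsilon$ are therefore separated. Proposition 13 and Fact 10 give
$$s\,(1+N/k)=\Omega(1/\epsilon^2).\tag{13}$$
If $s\le c/\epsilon^2$ for a small enough constant $c$, this yields $N=\Omega(k/(s\epsilon^2))$. Otherwise $1/(s\epsilon)=O(1/\sqrt s)=O(1/\log s)$, and the first term is dominated by the second. ∎

Theorem 3 follows from the same two propositions, as shown in Appendix B.

## A Proof of Lemma 15

Let $a=d^{-2}$ and $\lambda=d/32$. Let $y_0,\dots,y_d$ be the extremal points of the degree-$d$ Chebyshev polynomial of the interval $[a,\frac12]$. Let $c_i$ be the Lagrange weights for evaluation at zero, so that $\sum_ic_if(y_i)=f(0)$ for all polynomials $f$ of degree at most $d$. These weights sum to 1 and alternate in sign. Taking $f$ to be the Chebyshev polynomial gives
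$$\sum_i|c_i|=T_d\Big(\frac{1+2a}{1-2a}\Big)\le\cosh3<11.$$

The signed measure $\nu=\sum_ic_i(\delta_{2y_i}-\delta_{y_i})$ annihilates polynomials of degree at most $d$, and $\int\log y\,d\nu=\log2$. Its positive and negative parts have equal mass, at most 11. Normalizing them gives probability measures $\nu_1,\nu_0$ on $[a,1]$. Their first $d$ moments agree, and their expectations of $\log y$ differ by at least $(\log2)/11>1/16$.

Define $\pi_i$ as follows. For each atom $y$ of $\nu_i$, put mass $\frac a{2y}\nu_i(y)$ at $\lambda y$. Put mass $a/4$ at $2\lambda$, and the remaining mass at zero. Both priors have mean $\lambda a=\mu$, and their first $d$ moments agree. Their expectations of $\theta\log\theta$ differ by at least $\frac{\lambda a}2\cdot\frac1{16}=\mu/32$.

For part 3, fix a count $c$ and consider the entire function
$$F_c(\theta)=e^{2\lambda-\theta}\Big(\frac\theta{2\lambda}\Big)^c.$$
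For $\theta\ge0$, this is the ratio of the Poisson probabilities of $c$ under rates $\theta$ and $2\lambda$. On the complex disc $|\theta|\le2\lambda$, it is bounded by $e^{4\lambda}$. By Cauchy's estimates, its degree-$d$ Taylor polynomial approximates it to within $e^{4\lambda}2^{-d}$ on $[0,\lambda]$, which contains the support of $\pi_1-\pi_0$. Hence
$$|Q_1(c)-Q_0(c)|\le2e^{4\lambda}2^{-d}\Pr(\mathrm{Poi}(2\lambda)=c).$$
The common atom gives $Q_\beta(c)\ge\frac a4\Pr(\mathrm{Poi}(2\lambda)=c)$, and part 3 follows. ∎

## B Proof of Theorem 3

**Upper bound.** We count collisions between two halves of a window, as in the bipartite tester of [8]. Let
$$g=\Big\lfloor\frac m{2\lceil\log_2k\rceil}\Big\rfloor,\qquad a=\min\big(Pg,\lceil\sqrt k\rceil\big).$$
Cut the stream into windows of $2a$ samples. In each window, pass $i$ stores the $i$th batch of at most $g$ samples from the first half, and counts their matches in the second half. A single counter accumulates all matches.

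Write $\kappa=\sum_xp_x^2\ge1/k$. The count from one window has mean $a^2\kappa$ and variance at most
$$a^2\kappa+2a^3\sum_xp_x^3\le a^2\kappa+2a^3\kappa^{3/2}.$$
Its relative variance is thus at most $k/a^2+2\sqrt k/a$. By Chebyshev's inequality, $O((k/a+\sqrt k)/\epsilon^2)$ samples give relative error $\epsilon/2$ in $\kappa$, and so additive error at most $\epsilon$ in $H_2$.

**Lower bound.** Give one symbol probability $q\in[1/\sqrt k,\,1.2/\sqrt k]$ and spread the rest uniformly. Then $\kappa\le4/k$ and $d\kappa/dq\ge1/\sqrt k$, so $|dH_2/dq|\ge\sqrt k/4$. Two values of $q$ at distance $10\epsilon/\sqrt k$ have relative entropy $O(\epsilon^2/\sqrt k)$ per sample. Hence $N=\Omega(\sqrt k/\epsilon^2)$.

For the term $k/(s\epsilon^2)$, we may now assume that $k$ is large. As in Section 5, we may also assume $\sigma=O(s)$. Let $K=\lfloor k/2\rfloor$.

Suppose first that $N\ge K/100$. The instance of Section 5.2 has $\kappa=(1+\alpha^2)/(2K)$, so $|dH_2/d\alpha|\ge\frac14$ on $[\frac14,\frac12]$. Thus (13) holds for $H_2$ as well, and it gives the claim.

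Suppose instead that $N<K/100$, and put $\Lambda=100N/K<1$. Take $K$ groups of two symbols. Under $\pi_0$, a group has rates $(\Lambda/2,\Lambda/2)$. Under $\pi_1$, it has rates $(\Lambda,0)$ or $(0,\Lambda)$ with equal probability. For $\beta\in[\frac14,\frac34]$, the hypotheses of Proposition 14 hold with $\eta=4$. The Fisher information is therefore $O(\Lambda s)$.

If a fraction $\hat\beta$ of the groups is drawn from $\pi_1$, then $\kappa=(1+\hat\beta)/(2K)$. Since $K>100N=\Omega(\sqrt k/\epsilon^2)$ and $k$ is large, we have $|\hat\beta-\beta|\le\epsilon$ with probability $0.98$. The cases $\beta=\frac14$ and $\beta=\frac14+10\epsilon$ are thus separated. Fact 10 gives $\Lambda s\epsilon^2=\Omega(1)$, that is, $N=\Omega(k/(s\epsilon^2))$. ∎
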